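# Identification of band-limited time-varying parameters and disturbances by one multisine: order-optimal probing for linear plants and a universal input for polynomial plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies plants in which unknown time-varying parameters multiply the unmeasured state and an unknown disturbance enters together with the control. No generator of these signals is known, only an upper bound $\Omega$ on their frequencies. The solution has three steps.

First, for linear plants of order and relative degree $n$ with bounded band-limited parameters and disturbance, $\lceil n/2\rceil$ sufficiently separated sinusoids determine all unknown signals from the noise-free output on any interval. The least bandwidth of a multisine that does so for all these plants lies between $n\Omega$ and $(6n+1)\Omega$. For $n\ge3$, the separation that guarantees identification by $N$ sinusoids is found within a factor of ten, and it tends to $2\Omega$ as $N\to\infty$.

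Second, one multisine with $2n+1$ very widely spaced frequencies is shown to be as informative as all inputs together, for all polynomial plants of order $n$ and given degree with coefficients in the band.

Finally, for full relative degree, bounded trajectories and a larger separation, a finite-dimensional observer is constructed. Under noise of size $\epsilon$, its error after a prescribed time is $O(\exp(-\log^\gamma(1/\epsilon)))$ for every $\gamma<1$.

*Keywords:* sufficient richness, time-varying plant, disturbance, nonlinear system, adaptive observer

## 1. Introduction

An adaptive observer can recover unknown parameters only if the measured motion tells them apart. For linear plants with constant parameters this can be arranged in advance: an input with as many spectral lines as there are parameters is sufficiently rich [2, 3]. When the parameters vary, one scalar output has to determine several unknown functions of time. Several approaches to this problem exist.

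The first approach models the variation. Margun, Bui, Bobtsov and Efimov [1], continuing [4], combine an unknown input observer with regressor extension for plants whose regressor contains the unmeasured state. This gives finite-time estimates. However, the generator of the parameters and the number of disturbance harmonics must be known, and excitation is assumed. More general parameter variations and nonlinear dependence on the state are left in [1] for future work.

Estimators without a model give error bounds that depend on the speed of variation [5]. Frequency-domain methods use multisines successfully, but they rely on a finite basis for the coefficients or on a known scheduling signal [6, 7].

Exact results for arbitrary band-limited variation are known for communication channels [8, 9]. There the symbol of the input–output operator is itself band-limited, and the output is linear in the unknown. Neither property holds for a differential equation. Since the parameters act on the state, each input line generally produces infinitely many sidebands, which overlap however far apart the lines are placed.

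For analytic nonlinear systems there are universal inputs, which distinguish every distinguishable pair of states [10]. A smooth input can even be universal for all analytic systems at once, although such an input cannot be analytic, and hence cannot be band-limited [11]. Recent one-shot identification results use random inputs and finitely many unknown coefficients [12].

In this paper, a sufficient richness theorem is proved for arbitrary band-limited variations. The input is a fixed finite sum of sinusoids with arbitrary nonzero amplitudes. For uniqueness, no stability, slow variation or bound on the size of the parameters is needed.

The main idea is to eliminate the state between two candidate plants. The resulting identity contains only the input and the coefficients, so its spectrum does split into separate bands. The elimination is that of Ore [13]. Raising the order of the eliminating operators lowers their bandwidth, as in the order–degree trade known for polynomial coefficients [14]. For linear plants of full relative degree this gives the optimal order of the probing bandwidth. For polynomial plants, a counting argument of Siegel's type takes the place of linear elimination.

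Section 2 states the problem. Section 3 gives upper and lower bounds for linear plants, and Section 4 treats nonlinear plants. Section 5 contains the noise estimates and the observer. An example closes the paper.

## 2. Problem Statement

Consider the plant of [1] with a polynomial output nonlinearity,

$$\dot x=Ax+B[u+\alpha(y)x^T\theta(t)+f(t)],\qquad y=Cx,\tag{1}$$

where $x\in\mathbb R^n$ is unmeasured, $u$ and $y$ are scalar, $A,B,C$ are known, and $\theta,f$ are unknown. Let $r\le n$ be the relative degree and $p=d/dt$.

Three classes of signals with frequencies at most $b$ are used. A vector belongs to a class if its entries do.

- $\mathcal G_b$ consists of the finite linear combinations of $t^ke^{\lambda t}$ with $|\operatorname{Im}\lambda|\le b$. These are the outputs of linear generators of any order.
- $\mathcal B_b$ consists of the bounded functions on $\mathbb R$ with spectrum in $[-b,b]$.
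- $\mathcal E_b$ consists of the functions that, for every $\varepsilon>0$, equal $\int e^{st}d\mu(s)$ for a finite complex measure $\mu$ with compact support in $|\operatorname{Im}s|\le b+\varepsilon$.

Each class is a linear space closed under differentiation, and indices add under multiplication. Cauchy's formula gives $\mathcal G_b\subset\mathcal E_b$. Let $\mathcal A(R,b)$ be the set of entire functions with $|g^{(k)}(0)|\le Rb^k$ for all $k$. Such a function satisfies

$$g(t)=\frac1{2\pi i}\oint_{|s|=b+\varepsilon}e^{st}\sum_{k\ge0}g^{(k)}(0)s^{-k-1}\,ds.\tag{2}$$

Bernstein's inequality $\|g^{(k)}\|_\infty\le b^k\|g\|_\infty$ therefore gives $\mathcal B_b\subset\mathcal E_b$.

The following assumptions are made.

1. The pair $(A,B)$ is controllable and the pair $(A,C)$ is observable.
2. The function $\alpha$ is a known nonzero polynomial of degree $d-1$.
3. The signals $\theta$ and $f$ belong to $\mathcal E_\Omega$ for a known $\Omega>0$.

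A linear change of state multiplies $\theta$ by a constant matrix. Hence we may take $x=(w,pw,\dots,p^{n-1}w)^T$ with

$$a(p)w=u+\alpha(y)x^T\theta+f,\qquad y=c(p)w,$$

where $a$ is monic of degree $n$ and $\deg c=n-r$. For $r=n$ we normalize $y=w$. Put $\Omega_0=\Omega+\max\{|\operatorname{Im}s|:c(s)=0\}$, with $\Omega_0=\Omega$ if $r=n$. The input is

$$u(t)=\sum_{j=1}^NU_j\sin(\nu_jt+\phi_j),\qquad U_j\ne0,\quad0<\nu_1<\dots<\nu_N.\tag{3}$$

Suppose that two triples $(\theta,f,x)$ and $(\bar\theta,\bar f,\bar x)$ give the same output on an interval. Put $\tilde\theta=\theta-\bar\theta$, $\tilde f=f-\bar f$, $z=x-\bar x$ and $\zeta=w-\bar w$. Then $c(p)\zeta=0$, and subtraction of the two equations gives $g(t,x(t))=0$, where

$$g(t,X)=\alpha(CX)\,[X^T\tilde\theta+z^T\bar\theta]+\tilde f-a(p)\zeta.\tag{4}$$

This is a polynomial in $X$ of degree at most $d$ with coefficients in $\mathcal E_{\Omega_0}$. We call the input *identifying* for a class of signals if $g$ is the zero polynomial for all such pairs with $\theta,f,\bar\theta,\bar f$ in the class.

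The goal is to find identifying inputs (3), to determine how many frequencies and how much bandwidth they need, and to estimate $\theta$, $f$ and $x$ under noise.

**Remark 1.** If $g$ is the zero polynomial, its terms of degree $d$ give $\theta=\bar\theta$. For $r=n$ we have $\zeta=0$, so also $f=\bar f$ and $x=\bar x$. For $r<n$, the function $x-z$ solves the second plant, with the same output, whatever input is applied. No experiment can remove the remaining ambiguity.

## 3. Probing of Linear Plants

In this section $\alpha\equiv1$. We first record three auxiliary facts, then eliminate the state, and finally derive lower bounds. The symbol $C_0$ denotes a constant that may change from line to line.

### 3.1. Separation of bands and underdetermined systems

Fix $\rho>0$ and finitely many disjoint compact convex sets $K_j\subset\mathbb C$ with nonempty interiors. Let $g_j=\int_{K_j}e^{st}d\mu_j$ with $\|\mu_j\|\le R$, and suppose that $|\sum g_j|\le\eta$ on the disc $|t|\le2\rho$.

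By the Bernstein–Walsh theorem [15], a function holomorphic near a compact set with connected complement is approximated there by polynomials at a geometric rate. So there are $q<1$ and polynomials $\pi_m$ of degree at most $m$ that differ from the indicator of $K_j$ by at most $C_0q^m$ on the union of the sets. They are uniformly bounded on a disc, so their coefficients are at most $C_0^m$. Applying $\pi_m(p)$ to the sum and using Cauchy's estimates, we obtain

$$|g_j(t)|\le C_0Rq^m+(C_0m)^m\eta,\qquad|t|\le\rho,\quad m\ge1.\tag{5}$$

Taking rectangles for the $K_j$, $\eta=0$ and $m\to\infty$ gives the first fact.

**(S)** Let $g_j\in\mathcal E_{b_j}$ and let the intervals $[\omega_j-b_j,\omega_j+b_j]$ be disjoint. If $\sum e^{i\omega_jt}g_j$ vanishes on an interval, then every $g_j$ is zero.

Next let $S(t)$ be a $k\times l$ matrix with $l>k$. Cramer's rule, applied to a largest nonzero minor, gives the second fact.

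**(K1)** If the entries of $S$ are in $\mathcal E_\sigma$, then $Sv=0$ for some nonzero $v\in\mathcal E_{k\sigma}$.

If the entries are in $\mathcal G_\sigma$, a smaller band is possible. Their exponents generate an additive group $\Lambda\cong\mathbb Z^s$. Let $\Lambda_T$ consist of the elements whose coordinates in a fixed basis have modulus at most the integer $T$. For real $\omega$, let $V(T,b,\omega)\subset\mathcal G_b$ be spanned by

$$t^je^{(\lambda-i\omega)t},\qquad0\le j\le T,\quad\lambda\in\Lambda_T,\quad|\operatorname{Im}\lambda-\omega|\le b.$$

Then $\int\dim V(T,b,\omega)\,d\omega=2b(T+1)(2T+1)^s$. For a fixed $T_0$, the matrix $S$ maps $V(T,b,\omega)^l$ into $V(T+T_0,b+\sigma,\omega)^k$. If $lb>k(b+\sigma)$ and $T$ is large, comparison of the integrals shows that the first space has larger dimension for some $\omega$. If the entries are multiharmonic, the powers of $t$ can be omitted. This gives the third fact.

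**(K2)** If the entries of $S$ are in $\mathcal G_\sigma$ and $lb>k(b+\sigma)$, then $Sv=0$ for some nonzero $v\in\mathcal G_b$. If $S$ is multiharmonic, $v$ can be taken multiharmonic.

### 3.2. Elimination of the state

Let $2N\ge n$, and let the frequencies satisfy the separation condition

$$\nu_1>\Omega_0+G,\qquad\nu_{j+1}-\nu_j>G\quad(1\le j<N).\tag{6}$$

Introduce $L=a(p)-\sum_{k=1}^n\theta_kp^{k-1}$ and $\tilde L=\sum_{k=1}^n\tilde\theta_kp^{k-1}$. The plant equation and (4) become

$$Lw=u+f,\qquad\tilde Lw=h,\qquad h\in\mathcal E_{\Omega_0}.$$

If $\tilde L=0$, then $h=0$ and $g$ is zero. Suppose that $\tilde L\ne0$.

Choose $\ell$ with $n\le\ell\le2N$. Let $P(t,p)$ and $Q(t,p)$ be differential operators of orders at most $\ell-1$ and $\ell$, with coefficients written on the left. Collect their $2\ell+1$ coefficients in a vector $v(t)$.

The coefficient vector of $PL-Q\tilde L$ is $Sv$, where $S$ has size $(\ell+n)\times(2\ell+1)$. The columns of $S$ are the coefficient vectors of the operators $p^kL$ and $-p^k\tilde L$. Hence its entries are constant combinations of $1$ and derivatives of $\theta,\tilde\theta$, and they have band $\Omega$ for every $\ell$.

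Write $u=\sum_{0<|j|\le N}u_je^{i\nu_jt}$ with $\nu_{-j}=-\nu_j$ and $u_j\ne0$. Applying $PL-Q\tilde L$ to $w$ gives

$$(w,pw,\dots,p^{\ell+n-1}w)\,Sv=\sum_{0<|j|\le N}u_je^{i\nu_jt}P(t,i\nu_j)+Pf-Qh.\tag{7}$$

Suppose that $Sv=0$ for a nonzero $v\in\mathcal E_b$, and that (6) holds with $G=2b$. The terms on the right of (7) occupy the disjoint bands $\nu_j+[-b,b]$ and $[-b-\Omega_0,b+\Omega_0]$. By (S), the polynomial $P(t,\cdot)$ has $2N\ge\ell$ roots, so $P=0$. Then $Q\tilde L=0$, and the leading coefficients show that $Q=0$. This contradicts $v\ne0$.

It remains to supply $v$. For signals in $\mathcal E_\Omega$, take $\ell=n$. Then (K1) provides $v$ with $b=2n\Omega$. For signals in $\mathcal G_\Omega$, take $\ell=2N$. Then (K2) provides $v$ whenever $(4N+1)b>(2N+n)(b+\Omega)$, that is, whenever $2b>G_N$, where

$$G_N=2\Omega\,\frac{2N+n}{2N-n+1}.\tag{8}$$

Since the inequalities (6) are strict, $G=G_N$ leaves room for such a $b$.

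### 3.3. Bounded signals with arbitrary spectrum

Now let $r=n$ and let all unknown signals be in $\mathcal B_\Omega$. The count behind (K2) is no longer available, so we use approximate solutions of $Sv=0$.

Consider families $g_T\in\mathcal B_\sigma$, $T\to\infty$, with $\sigma$ fixed and $\|g_T\|_\infty=O(T)$. Call a family *negligible* if, for some $\kappa>1$ and $\eta>0$, we have $|g_T|\le e^{-\eta T}$ on $[-\kappa T,\kappa T]$ for all large $T$. We claim that $g_T$ is negligible in each of three cases.

- **(N1)** It vanishes on $(\pi/\sigma')\mathbb Z\cap[-\kappa T,\kappa T]$, where $\sigma'>\sigma$ and $\kappa>1$.
- **(N2)** It is a term of a negligible finite sum of families whose spectra lie in fixed disjoint compact intervals.
- **(N3)** The family $\Delta g_T$ is negligible for a fixed bounded band-limited $\Delta\ne0$.

To verify this, fix $1<\kappa'<\kappa$ and a small $\varepsilon>0$. With $\operatorname{sinc}t=(\sin t)/t$, put

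$$m=\lfloor\varepsilon(\kappa-\kappa')T/e\rfloor,\qquad\psi(t)=\operatorname{sinc}^m(\varepsilon t/m).$$

Then $\psi\in\mathcal B_\varepsilon$, $|\psi|\le\psi(0)=1$, and $|\psi(t)|\le e^{-m}$ for $|t|\ge(\kappa-\kappa')T$. For $|t_0|\le\kappa'T$, the function $g^*=g_T\psi(\cdot-t_0)$ equals $g_T$ at $t_0$ and is exponentially small outside $[-\kappa T,\kappa T]$. It suffices to show that $\|g^*\|_\infty$ is exponentially small, uniformly in $t_0$.

In case (N1), use Cartwright's inequality $\|g^*\|_\infty\le C_0\sup_j|g^*(j\pi/\sigma')|$, valid for $\sigma+\varepsilon<\sigma'$ [16, §10.2].

In case (N2), the whole sum multiplied by $\psi(\cdot-t_0)$ is exponentially small on $\mathbb R$. For small $\varepsilon$ the bands stay disjoint, so $g^*$ is its convolution with a fixed Schwartz function.

In case (N3), let $Z_T=\{|t|\le\kappa T:|\Delta(t)|<e^{-\eta T/2}\}$. A nonzero bounded band-limited function has a finite logarithmic integral [16, Ch. 6]. Dominated convergence therefore gives

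$$\frac{|Z_T|\,\eta T/2}{1+\kappa^2T^2}\le\int_{Z_T}\frac{\bigl|\log|\Delta(t)|\bigr|}{1+t^2}\,dt\to0,$$

so $|Z_T|=o(T)$. Outside $Z_T$ the function $g^*$ is exponentially small. Kovrijkine's inequality [17] states that $\|g\|_\infty\le C_0^{\,b\lambda+1}\sup_E|g|$ for $g\in\mathcal B_b$, with an absolute $C_0$, if $E$ fills at least half of every interval of length $\lambda$. With $E=\mathbb R\setminus Z_T$ and $\lambda=2|Z_T|+1$, the loss is $e^{o(T)}$. This proves the claim.

Return to (7) with $\ell=2N$, so that $S$ has $k=2N+n$ rows and $l=4N+1$ columns. Choose $b$ with $2b>G_N$ such that (6) holds with $G=2b$. Then choose $\sigma'>b+\Omega$ and $\kappa>1$ with $lb>k\kappa\sigma'$. Seek

$$v_T(t)=\sum_{|j|\le bT/\pi}v_j\operatorname{sinc}(bt-j\pi),\qquad v_j\in\mathbb R^l,$$

such that $Sv_T$ vanishes on $(\pi/\sigma')\mathbb Z\cap[-\kappa T,\kappa T]$. There are $2lbT/\pi+O(1)$ unknowns and $2k\kappa\sigma'T/\pi+O(1)$ equations. For large $T$ there is a solution with $\max|v_j|=1$. It satisfies $\|v_T\|_\infty=O(T)$, and it is not negligible, since $v_T(j\pi/b)=v_j$. By (N1), $Sv_T$ is negligible.

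Write the right side of (7) as $\beta^Tv$, where $\beta$ is bounded and band-limited. By (7), appending the row $\beta^T$ to $S$ does not raise its generic rank. Cramer's rule and analytic continuation give $\Delta\beta^T=\chi^TS$ on $\mathbb R$, with $\Delta\ne0$ and $\chi$ bounded and band-limited. This step removes $w$, which may be unbounded.

By (N3), $\beta^Tv_T$ is negligible. By (N2), so is each $P(t,i\nu_j)$. Interpolation at these $2N$ points shows that the coefficients of $P$ are negligible. Hence so are those of $Q\tilde L=PL-(PL-Q\tilde L)$.

Let $\tilde L$ have order $s$ and leading coefficient $\Delta_1\ne0$. The coefficient of $p^{j+s}$ in $Q\tilde L$ is $\Delta_1Q_j$ plus a combination of the $Q_{j'}$, $j'>j$, with bounded coefficients. Descending induction with (N3) shows that $Q$ is negligible. So $v_T$ is negligible, which is a contradiction.

**Theorem 1.** *Let Assumptions 1–3 hold, $\alpha\equiv1$ and $2N\ge n$. An input (3) satisfying (6) is identifying*

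*(a) for the class $\mathcal E_\Omega$, if $G=4n\Omega$;*

*(b) for the class $\mathcal G_\Omega$, if $G=G_N$;*

*(c) for the class $\mathcal B_\Omega$, if $G=G_N$ and $r=n$.*

Parts (a) and (b) were proved in Section 3.2, and part (c) in Section 3.3.

### 3.4. Lower bounds

Let $r=n$. Every real monic operator $L$ of order $n$ whose coefficients are multiharmonic with frequencies at most $\Omega$ is an admissible plant. If $Lw=u$ and $\tilde Lw=h$, then $L+\tilde L$ with disturbance $h$ has the same response. So it suffices to construct a real $\tilde L\ne0$ of order less than $n$, and a real $h$, in the band. All signals below are multiharmonic.

First take $L$ constant and Hurwitz, and let $w$ be its steady response to (3). If $2N<n$, use $\tilde L=\prod(p^2+\nu_j^2)$. If $\nu_N<n\Omega$, apply (K2) to the row $(w,\dots,p^{n-1}w,1)$ with $\sigma=\nu_N$ and $b=\Omega$. The real or imaginary part of the kernel vector gives $\tilde L$ and $h$.

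To bound the separation, let $n\ge3$ and $\kappa\in\{\Omega,2\Omega\}$. Take $J\le(n-1)/2$ finite arithmetic progressions of step $\kappa$ on the positive half-line, with convex hulls far from each other and from zero. Single points are allowed. Add their mirror images. Let $\Pi$ be the monic polynomial whose roots are the $2J$ left endpoints. Then the roots of $\Pi(-\omega)$ are the right endpoints. The operator

$$\tilde L=e^{-i\kappa t/2}\,\Pi(-ip)+e^{i\kappa t/2}\,\Pi(ip)$$

is real and nonzero, has order $2J<n$, and has band $\kappa/2\le\Omega$. It annihilates a sum $\sum w_\omega e^{i\omega t}$ over one progression if

$$\Pi(\omega+\kappa)\,w_{\omega+\kappa}+\Pi(-\omega)\,w_\omega=0\quad\text{for all }\omega.$$

The two boundary equations hold by the choice of $\Pi$. In the interior equations both coefficients are nonzero. Solving them on the positive progressions and adding the conjugates, we obtain a real $w$ with $\tilde Lw=0$ and with $w_\omega\ne0$ at every point of every progression.

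Take one progression of $N$ points with $\kappa=2\Omega$, and a constant Hurwitz $L$. Then $u=Lw$ has $N$ sinusoids, gaps $2\Omega$ and arbitrarily large $\nu_1$, and it is not identifying.

For small $N$ a time-varying $L$ gives larger gaps. Let $2N\ge n$ and put

$$J=\lfloor(n-1)/2\rfloor,\qquad s=N-J\ge1,\qquad k=1+\lfloor J/s\rfloor.$$

Only the case $k>2$ is needed. Take $\kappa=\Omega$, the progression $\nu+j\Omega$ with $1\le j\le sk-1$, and $J-1$ distant single points $\mu_1,\dots,\mu_{J-1}$. Set

$$L=a_0(p)+2\cos(\Omega t)\prod_{j<J}(p^2+\mu_j^2).$$

The positive frequencies of $Lw$ lie among the $\mu_j$ and the points $\nu+j\Omega$, $0\le j\le sk$. The lines with $j=0$ and $j=sk$ are nonzero for every $a_0$.

There are $s(k-1)\le J$ lines with $j$ not divisible by $k$. Each of them, at frequency $\omega$, is cancelled by prescribing $a_0(i\omega)$. A real monic $a_0$ of degree $n>2J$ can meet these conditions. Adding a generic real multiple of $\prod(p^2+\omega^2)$, taken over the cancelled lines, makes all other lines nonzero.

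Thus $u=Lw$ has exactly $(s+1)+(J-1)=N$ sinusoids, gaps at least $k\Omega$ and arbitrarily large $\nu_1$, and it is not identifying. Finally, $n\le2J+2$ and $(J+1)/s\le k$ give

$$\frac{G_N}{\Omega}\le\frac{8(J+1)+4s}{2s-1}\le8k+4\le10\max\{k,2\}.$$

For $N=n$, formula (8) gives $G_N<6\Omega$. Together with Theorem 1, these constructions prove the following result.

**Theorem 2.** *Let Assumption 1 hold, $\alpha\equiv1$ and $r=n$, and let the class of signals be $\mathcal G_\Omega$ or $\mathcal B_\Omega$.*

*(a) The least number of sinusoids in an identifying input (3) is $\lceil n/2\rceil$.*

*(b) Every identifying input (3) has $\nu_N\ge n\Omega$. The frequencies $\nu_j=(6j+1)\Omega$, $j=1,\dots,n$, give an identifying input for all nonzero amplitudes and all phases.*

*(c) Let $n\ge3$ and $2N\ge n$. Let $G^*$ be the infimum of those $G$ for which every input (3) satisfying (6) is identifying. Then*

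$$\max\{2\Omega,\;G_N/10\}\le G^*\le G_N.$$

*In particular, $G^*\to2\Omega$ as $N\to\infty$.*

## 4. Probing of Nonlinear Plants

We first show that a widely spaced multisine cannot be an algebraic function of the state of bounded complexity. It follows that any polynomial relation along the trajectory persists under every input.

### 4.1. Independence of the input from the state

Let $\xi(t)\in\mathbb R^m$ solve $\dot\xi=F(t,\xi,u)$ on an interval, where $F(t,X,V)$ is polynomial in $(X,V)$. Fix an integer $D\ge1$. Say that a polynomial has *weight* $e$ if its degree is at most $eD$ and its coefficients are in $\mathcal E_{eD\Omega}$. Let $F$ have weight 1, and let (3) satisfy

$$N=m+1,\qquad\nu_1>K\Omega,\qquad\nu_{j+1}\ge K\nu_j,\qquad K=2(9N^2D)^{(N+1)^2}.\tag{9}$$

Suppose that $\Pi$ has weight 1 and $\Pi(t,\xi,u)=0$, but that $\Pi(t,\xi,V)$ is not the zero polynomial in $V$. Replacing $\Pi$ by one of its derivatives in $V$, we may assume that $W=\partial_V\Pi$ does not vanish identically along $(\xi,u)$. All signals are analytic, so we may work in their field of fractions.

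Define

$$\mathcal D_0q=\partial_tq+F^T\nabla_Xq,\qquad\mathcal Dq=W\mathcal D_0q-(\mathcal D_0\Pi)\,\partial_Vq.$$

The operator $\mathcal D$ raises the weight by 2. Along the trajectory $\mathcal D_0\Pi+W\dot u=0$, and therefore $W\dot q=\mathcal Dq$.

Say that a signal has *level* $e$ if it equals $q/W^e$ along the trajectory for some $q$ of weight $2e$. Signals of level $e$ form a linear space that grows with $e$, and levels add under multiplication. Differentiation raises the level by 2, because

$$\frac d{dt}\frac q{W^e}=\frac{W\mathcal Dq-e\,q\,\mathcal DW}{W^{e+2}}.$$

The input has level 1. Each $z_j=e^{i(\nu_jt+\phi_j)}$ is a constant combination of $u,\dots,u^{(2N-1)}$, so it has level $4N$.

Put $M=(9N^2D)^N$ and $E=8N^2MD$. The $M^N$ monomials $z^{\mathbf k}$ with $0\le k_j<M$ have level $4N^2M$. Their numerators $q_{\mathbf k}$ have degree at most $E$ and coefficients in $\mathcal E_{E\Omega}$. Consider the identity

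$$\sum_{\mathbf k}c_{\mathbf k}(t)\,q_{\mathbf k}=\Pi\,Q,\qquad\deg Q\le E-D,\tag{10}$$

between polynomials in the $N$ variables $(X,V)$. It is a homogeneous linear system for the $c_{\mathbf k}$ and the coefficients of $Q$, with at most $(E+1)^N$ equations. The number of unknowns exceeds the number of equations by at least $M^N-D(E+1)^{N-1}$. This is positive, since $E+1\le9N^2DM$.

By (K1), there is a nonzero solution in $\mathcal E_b$ with $b=(E+1)^NE\,\Omega\le K\Omega/2$. Some $c_{\mathbf k}$ is nonzero, since $\Pi\ne0$. Along the trajectory, (10) gives $\sum c_{\mathbf k}z^{\mathbf k}=0$.

As $K\ge M$, induction gives $\nu_j-(M-1)\sum_{i<j}\nu_i\ge\nu_1$. So the frequencies of the monomials differ by at least $\nu_1>2b$. By (S), all $c_{\mathbf k}$ vanish. This contradiction proves the following statement.

**Proposition 1.** *Let $F$ and $\Pi$ have weight 1 and let (9) hold. If $\Pi(t,\xi,u)=0$ on an interval, then the coefficient of every power of $V$ in $\Pi$ vanishes along $\xi$.*

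### 4.2. Identifying and universal inputs

Write $F=\sum_jV^jF_j(t,X)$, and put $\mathcal L_0=\partial_t+F_0^T\nabla$ and $\mathcal L_j=F_j^T\nabla$ for $j\ge1$. A product of $k$ such operators is a *word* of length $k$.

Let $F$ and $g(t,X)$ have degree at most $d$ and coefficients in $\mathcal E_\Omega$, and let $g(t,\xi)=0$. A word of length $k$ applied to $g$ gives a polynomial of degree at most $(k+1)d$ with coefficients in $\mathcal E_{(k+1)\Omega}$. If $q(t,\xi)=0$, differentiation gives $\sum_ju^j(\mathcal L_jq)(t,\xi)=0$. Induction with Proposition 1 therefore gives the following fact.

**(W)** If (9) holds with $D=(\ell+1)d$, then every word of length at most $\ell$, applied to $g$, vanishes along $\xi$.

Apply this to the plant (1) and the polynomial (4), with $\xi=x$ and with $\Omega_0$ in place of $\Omega$. Here $\mathcal L_1=\partial/\partial X_n$. For $j<n$, its $j$-fold commutator with $\mathcal L_0$ equals $\partial/\partial X_{n-j}$ plus a polynomial combination of the $\partial/\partial X_i$ with $i>n-j$.

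Hence every $\partial/\partial X_i$ is a polynomial combination of words of length at most $n$. Every partial derivative of order at most $d$ is then such a combination of words of length at most $nd$. By (W) with $\ell=nd$, all these derivatives of $g$ vanish at $x(t)$. Taylor's formula shows that $g$ is the zero polynomial.

**Theorem 3.** *Under Assumptions 1–3, an input (3) with $n+1$ sinusoids is identifying for $\mathcal E_\Omega$ if it satisfies (9) with $m=n$, $D=(nd+1)d$ and $\Omega_0$ in place of $\Omega$.*

The structure of (1) can be dropped altogether. Consider two plants of the form

$$\dot x=F(t,x,u),\qquad y=h(t,x),\qquad x\in\mathbb R^n,\quad u,y\in\mathbb R,\tag{11}$$

where $F$ and $h$ are polynomials of degree at most $d$ with coefficients in $\mathcal E_\Omega$. Stack their states into $\xi\in\mathbb R^{2n}$, and let $g$ be the difference of their output maps. Let $\mathbb K$ be the field of fractions of $\bigcup_b\mathcal E_b$. Let $I_k\subset\mathbb K[X]$ be the ideal generated by the words of length at most $k$ applied to $g$.

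By Seidenberg's theorem [18], a strictly ascending chain of ideals in $2n$ variables, whose $k$-th member is generated in degree at most $(k+1)d$, has length at most a computable number $\ell(n,d)$, independent of the field. So $I_k=I_{k+1}$ for some $k\le\ell(n,d)$. The $\mathcal L_j$ are derivations of $\mathbb K[X]$, so they preserve this ideal, and it contains every word applied to $g$.

Suppose that the outputs agree under an input satisfying (9) with $D=(\ell(n,d)+1)d$. By (W) and continuity, $(t,\xi(t))$ lies in the common zero set $Z$ of all words applied to $g$.

Under a constant input, the time derivatives of these polynomials along a solution are linear combinations of polynomials of the same kind. By analyticity, a solution that starts in $Z$ stays in $Z$. This extends to piecewise constant inputs. Since $Z$ is closed, continuous dependence extends it to locally bounded measurable inputs. We have proved the following theorem.

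**Theorem 4.** *For all $n$ and $d$ there is a computable $K$ with the following property. Let (3) have $2n+1$ sinusoids, with $\nu_1>K\Omega$ and $\nu_{j+1}\ge K\nu_j$. Consider two plants (11), polynomial of degree at most $d$ with coefficients in $\mathcal E_\Omega$, with given states at time $t_0$. If their outputs under this input agree on some interval $[t_0,t_0+\tau]$, then their outputs agree under every locally bounded measurable input, as long as both solutions exist.*

**Remark 2.** By Theorem 2(a), the number of sinusoids in Theorem 4 has the right order. The values of $K$ in Theorems 3 and 4 are very large and are not claimed to be sharp.

## 5. Estimation of Unknown Parameters, Disturbance and State

In this section Assumptions 1–3 hold and $r=n$. With $\vartheta=(\theta^T,f)^T$ and $\varphi=(\alpha(y)x^T,1)^T$, the plant is the regression $a(p)y-u=\varphi^T\vartheta$. Constants may depend on the known data, on the bounds fixed in each statement, and on the amplitudes and frequencies of the input. They do not depend on the phases or on the particular unknown signals.

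### 5.1. Sensitivity to noise

For a whole record we use Beurling's method of weak limits. Take the setting of Theorem 1(c), with two plants whose signals and states are bounded by $R$ on $\mathbb R$. Their outputs satisfy

$$\bar L(y-\bar y)=\varphi^T(\vartheta-\bar\vartheta),\tag{12}$$

where $\bar L$ is the operator of the second plant.

Suppose that $\|y-\bar y\|_\infty/\|\vartheta-\bar\vartheta\|_\infty\to0$ along a sequence of such pairs. Divide (12) by $\|\vartheta-\bar\vartheta\|_\infty$, and shift time so that the normalized difference has norm at least $1/2$ at zero. By Bernstein's inequality and the Arzelà–Ascoli theorem, along a subsequence the phases converge, and the states, the coefficients and the normalized differences converge locally uniformly with their derivatives.

The left side tends to zero as a distribution. In the limit, $\varphi^T\tilde\vartheta=0$ for a nonzero $\tilde\vartheta\in\mathcal B_\Omega$. This contradicts Theorem 1(c).

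**Proposition 2.** *Under the conditions of Theorem 1(c), for every $R$ there is $C_0$ such that $\|\vartheta-\bar\vartheta\|_\infty\le C_0\|y-\bar y\|_\infty$ whenever $\vartheta,\bar\vartheta,x,\bar x$ are bounded by $R$ on $\mathbb R$.*

An observer needs an estimate from a finite past window. Let the input satisfy the conditions of Theorem 1(a) or of Theorem 3, and fix $R,\tau>0$. Consider data with

$$\vartheta,\tilde\vartheta\in\mathcal A(R,\Omega),\qquad|x|\le R\ \text{on }[-\tau,0],\qquad\|\varphi^T\tilde\vartheta\|_{L_2(-\tau,0)}\le\delta\le\tfrac12.\tag{13}$$

The proofs of those two theorems use only three properties:

- the signals belong to a commutative $\mathbb C$-algebra with a derivation and without zero divisors;
- the spaces $\mathcal E_b$ contain the constants, increase with $b$, are closed under the derivation, and satisfy $\mathcal E_a\mathcal E_b\subset\mathcal E_{a+b}$;
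- property (S) holds.

We construct another algebra with these properties, in which very small signals are zero.

Suppose that, for some $\gamma_0\in(0,1)$, a sequence of data (13) satisfies $|\tilde\vartheta_k(0)|>k\exp(-\lambda_k^{\gamma_0})$, where $\lambda_k=\log(1/\delta_k)$. Then $\lambda_k\to\infty$. Fix a nonprincipal ultrafilter on the indices. The words "most $k$" refer to it.

Let $\mathcal O$ be the algebra of sequences of functions that are holomorphic and uniformly bounded on some common disc about zero. By Cauchy's existence theorem, it contains the entries of $(x_k)$. Let $\mathcal N$ consist of the sequences for which there is a disc where, for every $\gamma<1$, we have $\sup|g_k|\le\exp(-\lambda_k^\gamma)$ for most $k$. This is a proper ideal, and Cauchy's estimates show that it is closed under differentiation.

We use the two-constants theorem [15] in the following form. If $|g|\le1$ on the disc of radius $\rho$, and $|g|\le\eta\le1$ on a subset of $[-\rho/2,0]$ of measure at least $\rho/4$, then $|g|\le\eta^\kappa$ on the disc of radius $\rho/2$, with an absolute $\kappa>0$.

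If $|g_kh_k|\le\eta_k$ on this segment, one factor is at most $\sqrt{\eta_k}$ on half of it, and it is the same factor for most $k$. So $\mathcal N$ is prime, and $\mathcal O/\mathcal N$ has no zero divisors. The same theorem, with Chebyshev's inequality, gives $(\varphi_k^T\tilde\vartheta_k)\in\mathcal N$.

In $\mathcal O/\mathcal N$, let $\mathcal E_b$ consist of the classes of sequences that lie in $\mathcal A(R',b)$ for some $R'$. The second property follows from Leibniz's rule. To check (S), represent the terms by (2), shifted to disjoint discs. Given $\gamma<\gamma'<\gamma''<1$, apply (5) with $m=\lceil\lambda_k^{\gamma'}\rceil$ and $\eta=\exp(-\lambda_k^{\gamma''})$. Its right side is $o(\exp(-\lambda_k^\gamma))$, as required. The phases are absorbed into the exponentials $z_j$ and do not affect this bound.

The proof of Theorem 1(a), or of Theorem 3, now gives $(\tilde\vartheta_k)\in\mathcal N$. This contradicts the choice of the sequence.

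**Proposition 3.** *Let $r=n$ and let the conditions of Theorem 1(a) or Theorem 3 hold. For all $R,\tau>0$ and $\gamma\in(0,1)$ there is $C_0$ such that (13) implies $|\tilde\vartheta(0)|\le C_0\exp(-\log^\gamma(1/\delta))$.*

### 5.2. The observer

Let $\vartheta\in\mathcal B_\omega$ with a fixed $\omega<\Omega$, let $\|\vartheta\|_\infty\le R$, and let $|x(t)|\le R$ for $t\ge0$. The measured signal is $y+\varsigma$, where $|\varsigma|\le\delta^{n+1}$ and $\delta\le1/2$ is a tuning parameter. With zero initial conditions, define

$$\hat w=\frac1{(1+\delta p)^n}[y+\varsigma],\qquad\hat x=(\hat w,\dots,p^{n-1}\hat w)^T,\qquad\hat q=a(p)\hat w-u,\tag{14}$$

and $\hat\varphi=(\alpha(\hat w)\hat x^T,1)^T$. All these filters are proper.

By the plant equation, the first $n+1$ derivatives of $y$ are bounded. For $j\le n$, the difference $p^j\hat w-y^{(j)}$ consists of a lag $O(\delta)$, a noise term at most $(2/\delta)^j\delta^{n+1}$, and a transient $O(\delta^{-n}e^{-t/(2\delta)})$. Hence $\hat x-x$, $\hat\varphi-\varphi$ and $\hat q-\varphi^T\vartheta$ are $O(\delta)$ for $t\ge\tau/2$.

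We use Kreisselmeier's regressor extension [19], as in [1], but with a nilpotent generator unrelated to the true signals. Put $m=\lceil\log_2(1/\delta)\rceil$. For $\xi=(\xi_0,\dots,\xi_{m-1})$ with $\xi_k\in\mathbb R^{n+1}$, let $H\xi=\xi_0$ and $(\Gamma\xi)_k=\Omega\xi_{k+1}$, where $\xi_m=0$. Starting from zero at $t=\tau/2$, integrate

$$\begin{aligned}\dot\Phi&=-4\Omega\Phi-\Gamma^T\Phi-\Phi\Gamma+H^T\hat\varphi\hat\varphi^TH,\\ \dot Y&=-4\Omega Y-\Gamma^TY+H^T\hat\varphi\hat q,\\ \hat\xi&=(\Phi+\delta^2I)^{-1}Y,\qquad\hat\vartheta=H\hat\xi.\end{aligned}\tag{15}$$

Then $\hat\xi(t)$ minimizes

$$J(\xi)=\int_{\tau/2}^te^{-4\Omega(t-s)}\bigl|\hat q(s)-\hat\varphi^T(s)He^{\Gamma(s-t)}\xi\bigr|^2ds+\delta^2|\xi|^2.$$

Compare it with $\xi_k^*=\vartheta^{(k)}(t)/\Omega^k$. Since $\omega<\Omega$, Bernstein's inequality gives $|\xi^*|=O(1)$. The function $He^{\Gamma(s-t)}\xi^*$ is the Taylor polynomial of $\vartheta$ at $t$, with remainder $O((\Omega|s-t|)^m/m!)$. Moreover,

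$$\int_0^\infty e^{-4\Omega s}\frac{(\Omega s)^{2m}}{m!^2}\,ds=\frac1{4\Omega}\binom{2m}m16^{-m}\le\frac{\delta^2}{4\Omega}.$$

Thus $J(\hat\xi)\le J(\xi^*)=O(\delta^2)$, and in particular $|\hat\xi|=O(1)$.

For $t\ge\tau$, the function $\tilde\vartheta(s)=\vartheta(t+s)-He^{\Gamma s}\hat\xi(t)$ therefore lies in $\mathcal A(C_0,\Omega)$, and $\varphi^T(t+\cdot)\tilde\vartheta$ is $O(\delta)$ in $L_2(-\tau/2,0)$. Proposition 3, applied to a fixed multiple of $\tilde\vartheta$, gives the last result.

**Theorem 5.** *Let $r=n$ and let the conditions of Theorem 1(a) or Theorem 3 hold. Fix $R,\tau>0$, $\omega<\Omega$ and $\gamma\in(0,1)$. Let $\vartheta\in\mathcal B_\omega$, $\|\vartheta\|_\infty\le R$, $|x(t)|\le R$ for $t\ge0$, and $|\varsigma|\le\delta^{n+1}$ with $0<\delta\le1/2$. Then the observer (14), (15), of order $O(n^2\log^2(1/\delta))$, satisfies*

$$|\hat x(t)-x(t)|\le C_0\delta,\qquad|\hat\theta(t)-\theta(t)|+|\hat f(t)-f(t)|\le C_0\exp\bigl(-\log^\gamma(1/\delta)\bigr)$$

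*for all $t\ge\tau$, with $C_0$ independent of $\delta$ and of the particular signals.*

**Remark 3.** The input does not depend on $\delta$. Without noise, the estimates converge to the exact values as $\delta\to0$, uniformly for $t\ge\tau$. No single observer of the family is claimed to be exact, and the proof does not give a numerical value of $C_0$.

## 6. Example

Consider the second-order plant of [1] in its matched form,

$$\ddot y+2\dot y+y=u+\theta_1(t)y+\theta_2(t)\dot y+f(t).$$

In [1] the parameters oscillate at the known frequency 6, and $f$ is known to have one harmonic. Suppose instead that the three signals are only known to be bounded, with spectra in $[-6,6]$. The conclusions below are analytical, and no simulation is reported.

For $N=1$, formula (8) gives $G_1=48$, and (6) becomes $\nu_1>54$. By Theorem 1(c), the input $u=U\sin55t$ with any $U\ne0$ determines $\theta_1$, $\theta_2$, $f$ and the state from any interval of the noise-free output. This holds whether or not the time-varying plant is stable.

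Placing the input outside the band is not enough. Let $\theta=0$ and $f=0$, and choose the sinusoidal input whose steady response is $y=\sin12t$. Then

$$12\sin(6t)\,y+\cos(6t)\,\dot y-12\cos6t=0.$$

So $\theta=\varepsilon(12\sin6t,\ \cos6t)^T$ and $f=-12\varepsilon\cos6t$ produce the same output for every $\varepsilon$, although the regressor $(y,\dot y,1)$ is persistently exciting in the usual sense.

## 7. Conclusion

For plants (1) with a polynomial nonlinearity, a frequency bound and one fixed multisine can replace the known generator, the known number of harmonics and the excitation hypothesis. For linear plants of full relative degree, the number of sinusoids is the same as for constant parameters, and the necessary and sufficient probing bandwidth has order $n\Omega$. For general polynomial plants with band-limited coefficients, $2n+1$ widely spaced sinusoids determine the response to every input.

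Three questions remain open: the exact constant in the probing bandwidth, realistic frequency ratios for nonlinear plants, and a convergence rate for an observer under the smaller separation $G_N$.
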